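\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\half{\tfrac12}

\title{Minimal Null Control Time and Singular Riccati Equation of the Anderson Model Driven by Space-Time White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heat equation on an interval with linear multiplicative space-time white noise is considered. A control of finite expected energy enters the drift through an arbitrary bounded measurable coefficient $b(y)$. The minimal time of null controllability is shown to be equal, up to absolute multiplicative constants, to an explicit quantity $w(b)\in[0,\infty]$, for every nonzero noise intensity. Consequently, the Riccati equation of Hu and Tang with singular terminal value is solvable for this model if and only if $w(b)=0$, and in that case its blow-up is estimated from both sides. For $b(y)=\exp(-|y-\frac12|^{-\beta})$, the system is null controllable in every time if $\beta\le2$, and in no time if $\beta>2$. Smooth coefficients with a single zero and a finite positive minimal time are constructed. Finally, dense open control sets are exhibited from which null controllability fails, as well as sets of arbitrarily small measure from which it holds.

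\medskip
\noindent\textit{Short title}: Null controllability of the Anderson model.
\end{abstract}

\section{Introduction}

This paper is concerned with the controlled Anderson model
\begin{equation}\label{system}
\begin{gathered}
dX_t(y)=\big(\partial_y^2X_t(y)+b(y)u_t(y)\big)\,dt+\sigma X_t(y)\,dW(t,y),\quad y\in(0,1),\\
X_t(0)=X_t(1)=0,\qquad X_0=x\in L^2(0,1),
\end{gathered}
\end{equation}
where $W$ is a cylindrical Wiener process in $L^2(0,1)$, $\sigma>0$, and $b$ is a measurable function with $|b|\le1$. The null control problem asks for an adapted square-integrable $u$ such that $X_T=0$ almost surely. Let $T_*$ be the infimum of the times $T$ at which this is possible for every $x$. Our main result (Theorem~\ref{main}) is that
\begin{equation}\label{result}
c\,w(b)\le T_*\le C\,w(b)
\end{equation}
with absolute constants $c,C>0$, where
\begin{equation}\label{w}
w(b):=\lim_{r\downarrow0}\ \sup_{y\in[0,1]}\int_{\{z\in[0,1]:\,|z-y|<r\}}
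\frac{|z-y|}{\log^2|z-y|}\,\log\frac1{\left|\int_y^zb^2\right|}\,dz\in[0,\infty].
\end{equation}
No regularity of $b$ is assumed, so all measurable control sets are covered. The exact value of $T_*$ is not determined when $0<w(b)<\infty$.

Without noise, the system is null controllable in every time whenever $b$ is not almost everywhere zero; see Apraiz and Escauriaza~\cite{AE}. Positive minimal times are known for the deterministic equation with a control at a single point; see Dolecki~\cite{Do}. For stochastic equations, S\^irbu and Tessitore~\cite{ST} expressed null controllability through a Riccati equation with singular terminal value. Hu and Tang~\cite{HT} built the linear quadratic theory for white noise, extended that equivalence, and took~\eqref{system} as their example. They proved that~\eqref{system} is stabilizable when $b^{-1}$ is bounded. They did not decide for which $b$ the singular Riccati equation has a solution.

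Concrete controllability results have been obtained for more regular noise, following Barbu, R\u a\c scanu and Tessitore~\cite{BRT}. Tang and Zhang~\cite{TZ} used a second control in the diffusion. With a drift control alone, L\"u~\cite{Lu} treated noise coefficients independent of space, and L\"u and Wang~\cite{LW} treated analytic coefficients on the torus, with any control set of positive measure. Hern\'andez-Santamar\'ia and Peralta~\cite{HP} allowed infinitely many Brownian motions, under a spectral condition and a Hilbert--Schmidt condition which excludes~\eqref{system}. The closest negative result is due to Huang and Liu~\cite{HL}. They showed that null controllability can fail for one Brownian motion, with a smooth noise coefficient supported at positive distance from the control region. By~\eqref{result}, for white noise the failure does not need an uncontrolled interval: one zero of $b$ can cause it, and we find exactly how flat that zero must be. To our knowledge, neither a necessary and sufficient condition on $b$ nor a finite positive minimal time was known for~\eqref{system}. Our upper bound also holds for one Brownian motion with any bounded predictable coefficient (Corollary~\ref{coloured}).

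Both bounds in~\eqref{result} come from one rate. In an interval of length $\ell$ where the control is negligible, the outside control can reduce the state by a power of $\ell$ in time $\ell^2/\log(1/\ell)$, and it can do no better. For the lower bound, the difficulty is that nothing is known about the size of the state at the ends of the interval. We remove all boundary terms by an iteration over infinitely many nested intervals; see Propositions~\ref{sideways} and~\ref{backward}. The underlying comparison, between a polynomial effect of the noise and the Gaussian decay of the heat kernel, is also the basis of~\cite{HL}, where it is applied to the adjoint equation. For the upper bound, the difficulty is that different parts of $(0,1)$ must be controlled at very different speeds without disturbing one another. We construct a controlled heat kernel with compact support in space and time (Proposition~\ref{kernel}), starting from the power series method of Jones~\cite{Jo} and Littman~\cite{Li}. We then apply it repeatedly to the noise that it creates (Theorem~\ref{upper}). This iteration is modelled on that of Lebeau and Robbiano~\cite{LR}, but its time steps depend on the position.

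Section~2 fixes the setting. Section~3 contains the local estimates, and Section~4 derives from them the lower bound on the cost. Section~5 constructs the kernel, and Section~6 the null control. Section~7 draws the conclusions for the minimal time and the Riccati equation. Examples are given in Section~8.

\section{Formulation of the null control problem}

Let $H=L^2(0,1)$ and let $A$ be the Dirichlet Laplacian. Denote by $p^D_t(y,z)$ the kernel of $e^{tA}$, and put $p_t(y)=(4\pi t)^{-1/2}e^{-y^2/4t}$. Let $W$ be a cylindrical Wiener process in $H$ with respect to a filtration $(\cF_t)_{t\ge0}$ satisfying the usual conditions. We assume that $\sigma>0$ and $|b|\le1$. Any bounded $b$ is reduced to this case by rescaling $u$.

For $x\in H$ and $u\in L^2_\cF(0,T;H)$, the mild form of~\eqref{system},
\begin{equation}\label{mild}
X_t=e^{tA}x+\int_0^te^{(t-s)A}bu_s\,ds+\sigma\int_0^t\!\!\int_0^1p^D_{t-s}(\cdot,z)X_s(z)\,W(ds,dz),
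\end{equation}
has a unique solution in $C_\cF([0,T];L^2(\Omega;H))$; see \cite[Lemma~2.2]{HT}. As usual (see~\cite{Wa}), for smooth $\psi_s(y)$ with compact support in $y\in(0,1)$, and for $a\le t$, it satisfies
\begin{equation}\label{weak}
\begin{split}
\langle X_t,\psi_t\rangle-\int_a^t\big(\langle X_s,(\partial_s+\partial_y^2)\psi_s\rangle&+\langle bu_s,\psi_s\rangle\big)ds\\
&=\langle X_a,\psi_a\rangle+\sigma\int_a^t\!\!\int_0^1\psi_sX_s\,W(ds,dy).
\end{split}
\end{equation}

\begin{definition}
For $0<T<\infty$, the cost of null control is
$$
K(T,x):=\inf\Big\{\E\int_0^T|u_t|_H^2\,dt:\ X_0=x,\ X_T=0\ \text{a.s.}\Big\},\qquad K(T):=\sup_{|x|_H\le1}K(T,x).
$$
The system is null controllable in time $T$ if $K(T,x)<\infty$ for all $x\in H$, and $T_*$ is the infimum of these times. Here $\inf\emptyset=\infty$.
\end{definition}

All our lower bounds are proved for the single initial state $x_*(y):=\sqrt2\sin\pi y$. Unless stated otherwise, $c,C,C_1,\dots$ are positive absolute constants, and $\asymp$ denotes two-sided bounds with such constants.

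Put $\mu(dy)=b(y)^2dy$ and $d(y,z)=|\int_y^zb^2|$. For $y\in[0,1]$ and $q>0$, define an interval and its length by
$$
B(y,q):=\{z\in[0,1]:d(y,z)\le e^{-q}\},\qquad \ell(y,q):=|B(y,q)|.
$$
Since $|b|\le1$, we have $\ell(y,q)\ge e^{-q}$. We say that $b$ has a \emph{gap} if it vanishes almost everywhere on an interval of positive length. If there is no gap, then $d$ is continuous and positive off the diagonal, and so
\begin{equation}\label{nogap}
\lim_{q\to\infty}\sup_y\ell(y,q)=0.
\end{equation}
The cost will be described by the non-increasing function
$$
\Psi(Q):=\sup_{y\in[0,1]}\int_Q^\infty\varphi(\ell(y,q))\,dq\in(0,\infty],\qquad\text{where }\ \varphi(s):=\frac{s^2}{\log^2(e/s)}.
$$

\begin{lemma}\label{Psiw}
We have $\lim_{Q\to\infty}\Psi(Q)\asymp w(b)$.
\end{lemma}

\begin{proof}
If $b$ has a gap, both sides are infinite. Suppose that it has none, and put $k(s)=s/\log^2(e/s)$. On $(0,1]$ we have $2k\le\varphi'\le4k$ and $\varphi(s)\le C\varphi(s/2)$. Hence $\varphi(\ell(y,q))\asymp\int_{B(y,q)}k(|z-y|)\,dz$, and Fubini's theorem gives
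$$
\Psi(Q)\asymp\widetilde\Psi(Q):=\sup_y\int_0^1k(|z-y|)\Big(\log\frac1{d(y,z)}-Q\Big)^+dz.
$$
Let $w_r=\sup_y\int_{|z-y|<r}k(|z-y|)\log(1/d(y,z))\,dz$, so that $w_r\to w(b)$ as $r\downarrow0$. We always have $w_r\le\widetilde\Psi(Q)+Qr^2$. For fixed $r$ and large $Q$, \eqref{nogap} gives $\widetilde\Psi(Q)\le w_r$. Thus $\widetilde\Psi(Q)\to w(b)$.
\end{proof}

\section{Null-controlled states: local estimates}

In this section $u$ is a control such that $X_T=0$. We extend $X$ and $u$ by zero after $T$, so that~\eqref{weak} holds on $[0,\infty)$. For $t\ge0$ and an interval $J$, set
$$
\cE:=\E\int_0^\infty|u_s|_H^2\,ds,\qquad M_t(y):=\E\int_t^\infty X_s(y)^2ds,\qquad N(t,J):=\int_JM_t(y)\,dy.
$$
Note that $N(t,J)\le N(0,[0,1])<\infty$. A length is called \emph{small} if it is below a threshold depending only on $\sigma$, which we take to be at most $1/16$. The middle half of an interval $I$ is denoted by $\half I$.

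\subsection{A consequence of It\^o's isometry}

\begin{lemma}\label{iso}
Let $I\subset[0,1]$ be an interval and $0<\tau\le1$. Let $\zeta(r,y)$ be smooth on $[0,\tau]\times I$, with $|\zeta|\le1$, and zero for $y$ near the ends of $I$. Then, for $t\ge0$,
$$
\frac{\sigma^2}3\int_IM_t\int_{\tau/2}^\tau\zeta^2\,dr\,dy\le\int_IM_{t+\tau/2}\,\zeta(0,\cdot)^2dy+\int_IM_t\int_0^\tau(\zeta_r-\zeta_{yy})^2dr\,dy+\mu(I)\cE.
$$
\end{lemma}

\begin{proof}
For $\theta\ge t+\tau/2$, put $a=\max(t,\theta-\tau)$ and use~\eqref{weak} on $[a,\theta]$ with $\psi_s=\zeta(\theta-s,\cdot)$. The two terms on its right side are orthogonal in $L^2(\Omega)$. Apply the Cauchy--Schwarz inequality to the three terms on its left side. Since $\tau,|I|\le1$, we get
\begin{align*}
\frac{\sigma^2}3\E\int_a^\theta\!\!\int_I\zeta(\theta-s,y)^2X_s(y)^2dy\,ds
&\le\E\int_I\zeta(0,y)^2X_\theta(y)^2dy+\mu(I)\,\E\int_a^\theta|u_s|_H^2ds\\
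&\quad+\E\int_a^\theta\!\!\int_I(\zeta_r-\zeta_{yy})^2(\theta-s,y)X_s(y)^2dy\,ds.
\end{align*}
Integrate over $\theta\ge t+\tau/2$. For each $s\ge t$, the variable $r=\theta-s$ runs over a set which contains $[\tau/2,\tau]$ and is contained in $[0,\tau]$. The result follows.
\end{proof}

We shall use the following elementary Gaussian bounds, valid for $y,r>0$:
\begin{equation}\label{gauss}
\tfrac13e^{-y^2/2r}\le\int_y^\infty p_r(z)\,dz\le e^{-y^2/8r},\qquad p_r(y)\le y^{-1}e^{-y^2/8r}.
\end{equation}

\begin{lemma}\label{three}
Let $h$ be small, $0<\delta\le h$, and $[a,a+200h]\subset I\subset[0,1]$. Then
$$
N(t,[a,a+2h])\le h^{-11}\big(\delta^{-4}N(t,[a,a+\delta])+\mu(I)\cE\big)+h^{9000}N(t,[a,a+200h]).
$$
\end{lemma}

\begin{proof}
Translate the coordinate so that $a=0$. Take a smooth $\chi$ with values in $[0,1]$, supported in $(\delta/2,200h)$ and equal to $1$ on $[\delta,199h]$. We may require, for $j=1,2$, that $|\chi^{(j)}|\le C\delta^{-j}$ on $[0,\delta]$ and $|\chi^{(j)}|\le Ch^{-j}$ on $[199h,200h]$. Put
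$$
\tau=\frac{h^2}{\log(1/h)},\qquad v(r,y)=\int_y^\infty p_r(z)\,dz,\qquad\zeta=\chi v.
$$
Then $\zeta(0,\cdot)=0$ and $\zeta_r-\zeta_{yy}=-\chi''v-2\chi'v_y$. By~\eqref{gauss}, the last function is bounded by $C\delta^{-2}$ on $[0,\delta]$, and by $Ch^{199^2/8-2}\le Ch^{4900}$ on $[199h,200h]$. It vanishes elsewhere. Also $\zeta\ge h^4/3$ on $[\tau/2,\tau]\times[\delta,2h]$. Lemma~\ref{iso} gives
$$
c\sigma^2\tau h^8N(t,[\delta,2h])\le C\tau\delta^{-4}N(t,[0,\delta])+C\tau h^{9800}N(t,[0,200h])+\mu(I)\cE,
$$
which implies the assertion for small $h$.
\end{proof}

\subsection{Estimates without boundary terms}

\begin{proposition}\label{sideways}
There is a constant $C_1$ such that, for every interval $I\subset[0,1]$ of small length $\ell$, every interval $J\subset I$ of positive length, and every $t\ge0$,
$$
N(t,\half I)\le\ell^{-C_1}\big(|J|^{-4}N(t,J)+\mu(I)\cE\big).
$$
\end{proposition}

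\begin{proof}
Suppose first that, after translation, $I=[0,\ell]$ and $J=[0,\delta]$. In this case we prove the estimate with $[0,3\ell/4]$ in place of $\half I$. Put
$$
r_k=(1-2^{-k/400})\ell,\qquad h_k=r_{k+1}-r_k,\qquad k\ge0.
$$
The sequence $h_k$ decreases and $h_{k+400}=h_k/2$. Therefore $r_k+200h_k\le r_{k+400}$. We may assume that $\delta\le h_0$, since shrinking $J$ to $[0,h_0]$ loses at most the factor $h_0^{-4}\le\ell^{-C}$.

Let $N_0=\delta^{-4}N(t,J)$, and $N_k=N(t,[0,r_k])$ for $k\ge1$. Apply Lemma~\ref{three} with $a=0$, $h=h_0$ if $k=0$, and with $a=r_k-h_k$ and both lengths equal to $h_k$ if $k\ge1$. This gives
$$
N_{k+1}\le2h_k^{-15}\big(N_k+\mu(I)\cE\big)+h_k^{9000}N_{k+400},\qquad k\ge0.
$$
Define $\omega_k=\prod_{i<k}h_i^{16}\le1$ and $S=\sup_{k\ge1}\omega_kN_k<\infty$. We have $\omega_{k+1}/\omega_{k+400}\le(2/h_k)^{6400}$ and $h_k\le1/8$. Hence
$$
\omega_{k+1}N_{k+1}\le2h_k\big(\omega_kN_k+\mu(I)\cE\big)+2^{6400}h_k^{2600}S\le\tfrac14\big(S+N_0+\mu(I)\cE\big)+\tfrac14S.
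$$
Thus $S\le N_0+\mu(I)\cE$. Since $r_{800}=3\ell/4$ and $\omega_{800}\ge\ell^C$, the special case is proved.

In general, put $I_+=[\inf J,\sup I]$. If $|I_+|<\ell/4$, then $I_+$ does not meet $\half I$. Otherwise $I_+\cap\half I$ lies in the left three quarters of $I_+$, and the special case bounds $N(t,I_+\cap\half I)$. The mirror image of this argument applies to $I_-=[\inf I,\sup J]$, and $I_-\cup I_+$ covers $I$.
\end{proof}

The next estimate bounds the state by its own values at later times.

\begin{proposition}\label{backward}
There are constants $c_2,C_2$ such that, for $I,J,t$ as in Proposition~\ref{sideways},
$$
N(t,\half I)\le\ell^{-C_2}\Big(|J|^{-4}N\Big(t+\frac{c_2\ell^2}{\log(1/\ell)},\,J\Big)+\mu(I)\cE\Big).
$$
\end{proposition}

\begin{proof}
Put the origin at the centre of $I$, and let $J_0=[-\ell/16,\ell/16]$. Take a smooth $\psi$ with $1_{J_0}\le\psi\le1_{[-\ell/8,\ell/8]}$. Take a smooth $\chi$ with $1_{[-3\ell/16,3\ell/16]}\le\chi\le1_{\half I}$ and $|\chi^{(j)}|\le C\ell^{-j}$ for $j=1,2$. Set
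$$
\tau=\frac{\ell^2}{1024(C_1+11)\log(1/\ell)},\qquad\zeta(r,\cdot)=\chi\cdot(p_r*\psi).
$$
Then $\zeta\ge1/4$ on $[0,\tau]\times J_0$. The supports of $\chi'$ and $\psi$ are at distance at least $\ell/16$, so~\eqref{gauss} gives
$$
(\zeta_r-\zeta_{yy})^2\le C\ell^{-4}e^{-\ell^2/(1024\tau)}=C\ell^{C_1+7}.
$$
By Lemma~\ref{iso}, for small $\ell$,
$$
N(t,J_0)\le\ell^{-3}\big(N(t+\tau/2,\half I)+\mu(I)\cE\big)+\ell^{C_1+6}N(t,\half I).
$$
By Proposition~\ref{sideways}, $N(t,\half I)\le\ell^{-C_1-5}(N(t,J_0)+\mu(I)\cE)$. Combining the two inequalities and absorbing the term $\ell N(t,\half I)$, we obtain
$$
N(t,\half I)\le\ell^{-C_1-9}\big(N(t+\tau/2,\half I)+\mu(I)\cE\big).
$$
It remains to apply Proposition~\ref{sideways} at time $t+\tau/2$.
\end{proof}

\section{Cost of null control: the lower bound}

\begin{theorem}\label{lower}
There is an absolute constant $C_3$ with the following property. For all $\sigma$ and $b$ there is $Q_0$ such that, if $Q\ge Q_0$, $0<T<\infty$ and $C_3T\le\Psi(Q)$, then
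$$
K(T,x_*)\ge e^{Q/C_3}.
$$
\end{theorem}

\begin{proof}
Let $u$ steer $x_*$ to zero at time $T$. We use the notation of Section~3.

\emph{Choice of intervals.} If $b$ has no gap, choose $y$ with $\int_Q^\infty\varphi(\ell(y,q))\,dq\ge C_3T/2$, and let $I(q)=B(y,q)$. By~\eqref{nogap}, these intervals are small for $q\ge Q_0$ if $Q_0$ is large. If $b$ has a gap, let $I(q)$ be one fixed small interval inside it. In both cases $I(q)$ is non-increasing in $q$, and
\begin{equation}\label{family}
\mu(I(q))\le2e^{-q},\qquad\sum_{q\in\mathcal G}\varphi(|I(q)|)\ge\frac{C_3T}2,\qquad\text{where }\mathcal G:=\{Q,Q+1,\dots\}.
\end{equation}

Let $D=C_2+9$ and $q_{-1}=Q/2$. For $k\ge0$, let $q_k$ be the least $q\in\mathcal G$ such that
$$
q\ge q_{k-1}+D\log(1/|I(q)|).
$$
If there is none, put $q_k=\infty$ and stop. For finite $q_k$, write $I_k=I(q_k)$, $\ell_k=|I_k|$ and $L_k=\log(1/\ell_k)$. Then
\begin{equation}\label{budget}
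q_k\ge Q/2+D(L_0+\dots+L_k).
\end{equation}
If $q\in\mathcal G$ and $q<q_0$, then $|I(q)|<e^{-(q-Q/2)/D}$. These $q$ contribute at most $Ce^{-Q/D}$ to the sum in~\eqref{family}. If $q\in\mathcal G$ and $q_k\le q<q_{k+1}$ with $k\ge0$, then $|I(q)|\le\min(\ell_k,e^{-(q-q_k)/D})$. These $q$ contribute at most
$$
(DL_k+1)\frac{\ell_k^2}{L_k^2}+\frac1{L_k^2}\sum_{j>DL_k}e^{-2j/D}\le C\frac{\ell_k^2}{L_k}.
$$
So $C_3T\le Ce^{-Q/D}+C\sum_k\ell_k^2/L_k$. If $C_3$ is large enough, it follows that
$$
T\le e^{-Q/D}\qquad\text{or}\qquad T<c_2\sum_k\ell_k^2/L_k.
$$

\emph{The first case.} Take the expectation of~\eqref{mild} at time $T$ and pair it with the eigenfunction $x_*$. This gives $e^{-\pi^2T}\le\sqrt{T\cE}$. Hence $\cE\ge e^{-2\pi^2}e^{Q/D}\ge e^{Q/(2D)}$ for large $Q$.

\emph{The second case.} Put $t_k=c_2\sum_{0\le i<k}\ell_i^2/L_i$, and choose $m$ with $t_{m+1}>T$. Let $\alpha_k=\ell_k^{-8}N(t_k,\half I_k)$ for $k\le m$, and $\alpha_{m+1}=0$. Apply Proposition~\ref{backward} to $I_k$, with $J=\half I_{k+1}$ if $k<m$ and $J=I_m$ if $k=m$. Since $X$ vanishes after $T$, we get
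$$
\alpha_k\le e^{(D-1)L_k}\big(\alpha_{k+1}+2e^{-q_k}\cE\big),\qquad0\le k\le m.
$$
By iteration and~\eqref{budget},
\begin{equation}\label{alpha}
\alpha_0\le2e^{-Q/2}\cE\sum_{k=0}^m\ell_0\cdots\ell_k\le\half e^{-Q/2}\cE.
\end{equation}

On $\half I_0$ we have $x_*\ge\ell_0/2$. So there is a smooth $\psi$ supported in $\half I_0$ with $\langle x_*,\psi\rangle=1$, $|\psi|\le C\ell_0^{-2}$ and $|\psi''|\le C\ell_0^{-4}$. Use~\eqref{weak} on the time interval $[0,1]$ with the test function $(1-s)\psi$, and take expectations. The Cauchy--Schwarz inequality gives
$$
1\le C\ell_0^{-7}N(0,\half I_0)+C\ell_0^{-4}\mu(I_0)\cE\le\alpha_0+\ell_0^{-5}e^{-q_0}\cE.
$$
By~\eqref{budget} and~\eqref{alpha}, the right side is at most $e^{-Q/2}\cE$. Thus $\cE\ge e^{Q/2}$. In both cases the assertion holds once $C_3\ge2D$.
\end{proof}

\section{A controlled heat kernel with compact support}

This section is deterministic, and $\|\cdot\|$ denotes the $L^2$ norm in $(t,y)$. We begin with a quantitative local form of the construction of Jones~\cite{Jo}.

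\begin{lemma}\label{jones}
For every $\varrho\ge1$, there is a smooth solution $\Gamma$ of the heat equation on $(0,\infty)\times[-\varrho,\varrho]$ such that $\Gamma(t,y)=p_t(y)$ for $t\le1/2$, $\Gamma(t,y)=0$ for $t\ge1$, and
$$
|\partial_t^i\partial_y^j\Gamma(t,y)|\le Ce^{60\varrho^2},\qquad t\ge1/2,\quad i,j\in\{0,1\}.
$$
\end{lemma}

\begin{proof}
Let $m=\lceil32\varrho^2\rceil$ and $a_i=m/(4(m+i)^2)$, so that $\sum_{i\ge1}a_i\le1/4$. Let $\theta$ be the convolution of $1_{(-\infty,3/4]}$ with the uniform probability densities on all the intervals $[-a_i,a_i]$, $i\ge1$ (compare \cite[Section~1.3]{Ho}). Then $\theta=1$ on $(-\infty,1/2]$, $\theta=0$ on $[1,\infty)$, and
$$
|\theta^{(k)}|\le\prod_{i=1}^ka_i^{-1}=\Big(\frac4m\Big)^k\binom{m+k}k^2k!^2\le4^m\Big(\frac{16}m\Big)^kk!^2.
$$
For $t\ge1/4$ we have $|\partial_t^kp_t(0)|\le4^kk!\le e^{m/4}(16/m)^kk!^2$. By Leibniz's rule, $f(t):=\theta(t)p_t(0)$ satisfies
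$$
|f^{(k)}(t)|\le6^m(k+1)(16/m)^kk!^2,\qquad t\ge1/4.
$$
For $t\ge1/4$, define
$$
\Gamma(t,y)=\sum_{k\ge0}f^{(k)}(t)\frac{y^{2k}}{(2k)!}.
$$
We have $k!^2\le(2k)!$ and $16\varrho^2/m\le1/2$. Hence any fixed derivative of the $k$th term is bounded by $6^m2^{-k}$ times a fixed polynomial in $k$. So $\Gamma$ is smooth and solves the heat equation, and the stated bound follows from $6^m\le e^{60\varrho^2}$. For $1/4\le t\le1/2$, the series is the Taylor series of $p_t$. We may therefore put $\Gamma=p_t$ for $t<1/4$.
\end{proof}

\begin{proposition}\label{kernel}
Assume that $b$ has no gap, and let $n$ be an integer which is large enough in terms of $b$. For $z\in[0,1]$, put
$$
\tau(z,n):=\frac{2000\,\ell(z,n)^2}{\log(1/\ell(z,n))}.
$$
There are functions $G^n_z,U^n_z,R^n_z$ of $(t,y)\in(0,\infty)\times(0,1)$, jointly Borel in $(z,t,y)$, which vanish outside $(0,\tau(z,n)]\times B(z,n)$ and satisfy
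\begin{gather}
G^n_z(t)=p^D_t(\cdot,z)+\int_0^te^{(t-s)A}\big(bU^n_z(s)+R^n_z(s)\big)\,ds,\qquad t>0,\label{duhamel}\\
\|G^n_z\|+\|R^n_z\|\le\ell(z,n)^{1/4},\qquad\|U^n_z\|\le e^{25n}.\label{kbounds}
\end{gather}
\end{proposition}

\begin{proof}
Write $\ell=\ell(z,n)$, $\tau=\tau(z,n)$ and $\varepsilon=e^{-n}/2\le\ell$. By~\eqref{nogap}, $\ell$ is as small as we wish, uniformly in $z$.

We first work on $\R$. Extend $b$, and with it $\mu$, by composition with the folding map $y\mapsto\operatorname{dist}(y,2\mathbb Z)$. Choose $z_{-2}<z_{-1}<z_0=z<z_1<z_2$ with $\mu([z_i,z_{i+1}])=\varepsilon$. The folding map sends $[z_{-2},z_2]$ into $B(z,n)$. Since $\ell<1$, it is at most two-to-one on this interval, and $z_2-z_{-2}\le2\ell$. Also $|z_{\pm1}-z|\ge\varepsilon$.

\emph{The kernel near $z$.} Apply Lemma~\ref{jones} with $\varrho=2\ell/\sqrt\tau$. Then $\varrho^2=\log(1/\ell)/500\ge1$ and $e^{60\varrho^2}\le\ell^{-1/8}$. For $|y-z|\le2\ell$, put
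$$
Z(t,y)=\tau^{-1/2}\,\Gamma\big(t/\tau,(y-z)/\sqrt\tau\big).
$$
This function equals $p_t(y-z)$ for $t\le\tau/2$, and vanishes for $t\ge\tau$. Treating $t\le\tau/2$ and $t\ge\tau/2$ separately, we find
\begin{gather}
\|Z\|^2\le C\sqrt\tau+C\ell^{3/4}\le C\ell^{3/4},\label{Z1}\\
|\partial_t^i\partial_y^jZ|\le C\varepsilon^{-4}+C\tau^{-2}\ell^{-1/8}\le\varepsilon^{-5}\qquad\text{for }|y-z|\ge\varepsilon,\quad i,j\in\{0,1\}.\label{Z2}
\end{gather}

\emph{Cutting off with the control.} Divide $[z_1,z_2]$ into $\lceil\varepsilon^{-12}\rceil$ equal parts, and let $J=[\alpha,\beta]$ be the first part of maximal $\mu$-mass. Then $|J|\le\varepsilon^{12}$ and $\mu(J)\ge\varepsilon^{13}/2$. Let $\nu=\mu|_J/\mu(J)$, with mean $\bar y$ and variance $V$. The density of $\nu$ is at most $1/\mu(J)$, so $V\ge\mu(J)^2/12$. For $y\in J$, define
$$
\eta_0(y)=\frac1V\int_y^\beta(s-y)(s-\bar y)\,\nu(ds),\qquad
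\eta_1(y)=(\bar y-\alpha)\eta_0(y)-\int_y^\beta(s-y)\,\nu(ds).
$$
Both functions vanish at $\beta$ together with their first derivatives, and
$$
(\eta_0,\eta_0')(\alpha)=(1,0),\qquad(\eta_1,\eta_1')(\alpha)=(0,1).
$$
Since $\eta_0'(y)=-V^{-1}\int_y^\beta(s-\bar y)\,\nu(ds)\le0$, we have $0\le\eta_0\le1$, and then $|\eta_1|\le1$. Moreover $\eta_i''=bv_i$, where
$$
v_0=\frac{(y-\bar y)\,b}{V\mu(J)},\qquad v_1=(\bar y-\alpha)v_0-\frac b{\mu(J)},\qquad\int_Jv_i^2\,dy\le\frac C{\mu(J)^3}\le C\varepsilon^{-39}.
$$
For $y\in J$, put
\begin{align*}
G(t,y)&=Z(t,\alpha)\eta_0(y)+Z_y(t,\alpha)\eta_1(y),\\
U(t,y)&=-Z(t,\alpha)v_0(y)-Z_y(t,\alpha)v_1(y),\qquad R(t,y)=\partial_tG(t,y).
\end{align*}
Make the mirror construction on an interval $J'\subset[z_{-2},z_{-1}]$. Between $J'$ and $J$, put $G=Z$ and $U=R=0$. Elsewhere, put $G=U=R=0$.

The values of $G$ and $G_y$ match at the four junctions. Thus $G(t)\in H^2(\R)$, and $G_t-G_{yy}=bU+R$ for $t>0$. Also $G(t)-p_t(\cdot-z)\to0$ in $L^2(\R)$ as $t\downarrow0$. Hence the analogue of~\eqref{duhamel} holds on $\R$. By~\eqref{Z1} and~\eqref{Z2},
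$$
\|G\|^2+\|R\|^2\le C\ell^{3/4}+C\varepsilon^{-10}\varepsilon^{12}\le C\ell^{3/4},\qquad\|U\|^2\le C\varepsilon^{-49}.
$$

\emph{Return to $(0,1)$.} Apply to $G,U,R$ the map
$$
F\longmapsto\sum_{j\in\mathbb Z}\big(F(t,2j+y)-F(t,2j-y)\big),\qquad y\in(0,1).
$$
It commutes with multiplication by $b$, and turns the heat semigroup on $\R$ into $e^{tA}$. The resulting functions are supported in $B(z,n)$, and the norms are at most doubled. This proves~\eqref{duhamel} and, for large $n$, \eqref{kbounds}. Every choice made above is Borel in $z$.
\end{proof}

\section{Cost of null control: the upper bound}

\begin{theorem}\label{upper}
There is an absolute constant $C_4$ with the following property. For all $\sigma$ and $b$ there is $Q_0$ such that, if $Q\ge Q_0$ and $C_4\Psi(Q)\le T<\infty$, then
$$
K(T)\le e^{101Q}.
$$
\end{theorem}

\begin{proof}
We may assume that $b$ has no gap, since otherwise $\Psi\equiv\infty$. Fix an integer $k_0\ge1$ with $(1+\sigma)\sum_{k\ge k_0}e^{-5k}\le1/2$. Put $n_0=\lceil2Q\rceil$ and
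$$
k(z,n):=\Big\lfloor\frac1{120}\log\frac1{\ell(z,n)}\Big\rfloor.
$$
Take $Q_0$ so large that, for all $n\ge n_0$ and all $z$, Proposition~\ref{kernel} applies, $\tau(z,n)\le1$, and $k(z,n)\ge k_0$. We have
\begin{equation}\label{k}
k(z,n)\le n/120,\qquad\|G^n_z\|+\|R^n_z\|\le e^{-30k(z,n)}.
\end{equation}

\emph{Construction of the control.} A \emph{source} is a triple $S=(\xi,f,g)$ with $\xi\in H$ and $f,g\in L^2_\cF(0,\infty;H)$. We also write $\|\cdot\|$ for the norm of the latter space, and set $\|S\|=|\xi|_H+\|f\|+\|g\|$. For a family of kernels $F=(F_z)$, define
$$
(F\star S)_t=\int_0^1F_z(t)\xi(z)\,dz+\int_0^t\!\!\int_0^1F_z(t-s)\big[f_s(z)\,dz\,ds+g_s(z)\,W(ds,dz)\big].
$$
If the kernels vanish for $t>1$, the Cauchy--Schwarz inequality and It\^o's isometry give
\begin{equation}\label{star}
\|F\star S\|\le\sup_z\|F_z\|\;\|S\|.
\end{equation}
When the right side is finite, $F\star S$ is defined for almost every $t$, and we take its predictable version.

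Let $G^{n,m}_z=G^n_z$ if $n+k(z,n)=m$, and $G^{n,m}_z=0$ otherwise. Define $R^{n,m}_z$ in the same way. Starting from $S_{n_0}=(x,0,0)$, define recursively, for $m>n_0$,
$$
X^m=\sum_{n_0\le n<m}G^{n,m}\star S_n,\qquad f^m=-\sum_{n_0\le n<m}R^{n,m}\star S_n,\qquad S_m=(0,f^m,\sigma X^m).
$$
Thus the remainder and the noise produced at one level are the sources for later levels. By~\eqref{k} and~\eqref{star},
$$
\|S_m\|\le(1+\sigma)\sum_{n_0\le n\le m-k_0}e^{-30(m-n)}\|S_n\|.
$$
Multiply by $e^{25m}$ and take partial sums in $m$. By the choice of $k_0$,
$$
\sum_{n\ge n_0}e^{25n}\|S_n\|\le2e^{25n_0}|x|_H.
$$
Consequently the series
$$
X=\sum_mX^m=\sum_nG^n\star S_n,\qquad f=\sum_mf^m=-\sum_nR^n\star S_n,\qquad u=\sum_nU^n\star S_n
$$
converge absolutely in $L^2_\cF(0,\infty;H)$. For large $Q$, we have $\|u\|^2\le4e^{50n_0}|x|_H^2\le e^{101Q}|x|_H^2$.

\emph{Identification of the state.} By~\eqref{duhamel} and the stochastic Fubini theorem, for almost every $t$,
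$$
(G^n\star S_n)_t=(p^D\star S_n)_t+\int_0^te^{(t-s)A}\big(b\,U^n\star S_n+R^n\star S_n\big)_s\,ds.
$$
The kernels $p^D_t(\cdot,z)$ are square-integrable on bounded time intervals, uniformly in $z$. So we may sum over $n$ on such intervals. Since $\sum_nS_n=(x,f,\sigma X)$, the two terms containing $f$ cancel, and $X$ satisfies~\eqref{mild} for almost every $t$.

Let $\Delta(t)$ be the second moment of the $H$-norm of the difference between $X_t$ and the mild solution with control $u$. It is locally integrable, and $\Delta(t)\le C\sigma^2\int_0^t(t-s)^{-1/2}\Delta(s)\,ds$ almost everywhere. Hence $\Delta=0$ almost everywhere, and we may identify $X$ with the mild solution.

\emph{The extinction time.} A \emph{chain} is a sequence of points $z_0,\dots,z_j$ with levels $n_0,\dots,n_j$ such that
$$
z_{i+1}\in B(z_i,n_i),\qquad n_{i+1}=n_i+k(z_i,n_i),\qquad0\le i<j.
$$
Its duration is $\sum_{i<j}\tau(z_i,n_i)$. The supports of the kernels give the following by induction on $m$. For almost every $(t,y)$, we have $X^m_t(y)=f^m_t(y)=0$ almost surely, unless some chain with $(z_j,n_j)=(y,m)$ has duration at least $t$.

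We now bound the duration of any chain. The levels are increasing integers, so $d(z_i,z_j)\le2e^{-n_i}$. Hence $B(z_i,n_i)\subset B(z_j,q)$ for all $q\le n_i-2$. By~\eqref{k}, $n_{i+1}/2\le n_i-2$ if $Q_0$ is large. Therefore
$$
\tau(z_i,n_i)\le Ck(z_i,n_i)\,\varphi(\ell(z_i,n_i))\le C_4\int_{n_i/2}^{n_{i+1}/2}\varphi(\ell(z_j,q))\,dq.
$$
Since $n_0/2\ge Q$, summation over $i$ shows that the duration is at most $C_4\Psi(Q)$. So $X_t=0$ for almost every $t>C_4\Psi(Q)$. Continuity in mean square gives $X_T=0$.
\end{proof}

\begin{corollary}\label{coloured}
Theorem~\ref{upper} remains true if the noise term in~\eqref{system} is replaced by $\sum_jc_j(t,y)X_t(y)\,d\beta^j_t$, where the $\beta^j$ are independent Brownian motions and the $c_j$ are predictable random fields with $\sum_jc_j^2\le\sigma^2$.
\end{corollary}

\begin{proof}
In the definition of $\star$, replace $W(ds,dz)$ by $\sigma^{-1}\sum_jc_j(s,z)\,dz\,d\beta^j_s$. For $h\in H$, we have $\sum_j\langle c_j,h\rangle^2\le\sigma^2|h|_H^2$. Hence the upper bounds obtained from It\^o's isometry, namely~\eqref{star}, its version for $p^D$, and the inequality for $\Delta$, still hold. The rest of the proof is unchanged.
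\end{proof}

\section{Minimal time and the singular Riccati equation}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for every $\sigma>0$ and every measurable $b$ with $|b|\le1$,
$$
c\,w(b)\le T_*\le C\,w(b).
$$
If $T<c\,w(b)$, no control in $L^2_\cF(0,T;H)$ steers $x_*$ to zero at time $T$. In particular, system~\eqref{system} is null controllable in every time if and only if $w(b)=0$, and in some time if and only if $w(b)<\infty$.
\end{theorem}

\begin{proof}
Write $\Psi(\infty)=\lim_{Q\to\infty}\Psi(Q)$. If $T>C_4\Psi(\infty)$, Theorem~\ref{upper} applies for some $Q$, and $K(T)<\infty$. If $C_3T\le\Psi(\infty)$, Theorem~\ref{lower} applies for all large $Q$, and $K(T,x_*)=\infty$. Now use Lemma~\ref{Psiw}.
\end{proof}

Let $e_j$ denote multiplication by $\sqrt2\sin(j\pi y)$. For system~\eqref{system}, the Riccati equation of \cite[Section~7]{HT} reads
\begin{equation}\label{riccati}
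P_t'+AP_t+P_tA+\sigma^2\sum_{j\ge1}e_jP_te_j+\mathrm{Id}-P_tb^2P_t=0\quad\text{on }[0,T),\qquad P_T=+\infty.
\end{equation}
By a solution we mean a strongly continuous, non-negative mild solution for which $\sum_je_jP_te_j$ is locally bounded on $[0,T)$, and $\langle P_tx',x'\rangle\to\infty$ as $(t,x')\to(T,x)$ for each $x\ne0$. We use the following facts from \cite[Theorem~5.2, Theorem~7.1 and its proof]{HT}.
\begin{enumerate}
\item[(a)] A solution exists if and only if every state at every time $t<T$ can be steered to zero at time $T$.
\item[(b)] If $P$ is a solution, the feedback $u_s=-bP_sX_s$ steers $X_t=x$ to zero at time $T$, with expected energy at most $\langle P_tx,x\rangle$.
\item[(c)] If $P$ is a solution and $t<T'<T$, then $\langle P_tx,x\rangle$ is the minimum over all controls, with $X_t=x$, of $\E\int_t^{T'}(|X_s|_H^2+|u_s|_H^2)\,ds+\E\langle P_{T'}X_{T'},X_{T'}\rangle$.
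\end{enumerate}

\begin{theorem}\label{ric}
Let $T,\sigma>0$ and $|b|\le1$. Equation~\eqref{riccati} has a solution if and only if $w(b)=0$. In that case, put $\Psi^{-1}(s)=\inf\{Q>0:\Psi(Q)\le s\}$. For every solution $P$ and all sufficiently small $s>0$, both $\log K(s)$ and $\log|P_{T-s}|_{\mathcal L(H)}$ lie between
$$
c\,\Psi^{-1}(Cs)\qquad\text{and}\qquad C\,\Psi^{-1}(cs),
$$
where $c,C$ are absolute constants.
\end{theorem}

\begin{proof}
Theorems~\ref{lower}, \ref{upper} and~\ref{main} hold from any initial time, with the same constants. So the first assertion follows from~(a).

Suppose that $w(b)=0$. Then $\Psi$ is finite, positive and Lipschitz, and tends to zero. Hence $\Psi(\Psi^{-1}(s))=s$ for small $s$, and $\Psi^{-1}(s)\to\infty$ as $s\downarrow0$. Theorem~\ref{lower} with $Q=\Psi^{-1}(C_3s)$, together with~(b), gives the lower bounds.

For the upper bounds, take $Q=\Psi^{-1}(s/(2C_4))$. Theorem~\ref{upper} provides a control which steers $x$ to zero in time $s/2$, with energy at most $2e^{101Q}|x|_H^2$. This bounds $K(s)$. Use the same control in~(c), with $t=T-s$ and $T'=T-s/2$. The terminal term vanishes. By \cite[Lemma~2.2]{HT}, $\sup_r\E|X_r|_H^2\le C_\sigma(|x|_H^2+\|u\|^2)$ on time intervals of length at most one. Thus $|P_{T-s}|_{\mathcal L(H)}\le e^{102Q}$ for small $s$.
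\end{proof}

\section{Examples: degenerate coefficients and thin control sets}

In all the examples, $\sigma>0$ is arbitrary.

\begin{example}[One flat zero]
Let $b(y)^2=\exp(-h(|y-\frac12|))$, where $h:(0,1]\to[0,\infty)$ is non-increasing. At least half of an interval of length $s$ lies at distance at least $s/4$ from $\frac12$. Hence
$$
d(y,z)\ge\tfrac s2e^{-h(s/4)}\quad\text{if }|y-z|=s,\qquad\text{while}\qquad d(\half,\half+s)\le e^{-h(s)}.
$$
By Theorem~\ref{main}, $T_*=0$ if
$$
\int_0^{1/2}\frac{s\,h(s)}{\log^2s}\,ds<\infty,
$$
and $T_*=\infty$ otherwise. For $h(s)=s^{-2}\log^\gamma(e/s)$ with $\gamma\ge0$, the condition is $\gamma<1$. For $b(y)=\exp(-|y-\frac12|^{-\beta})$ with $\beta>0$, it is $\beta\le2$.

In the latter case the two bounds on $d$ give $\sup_y\ell(y,q)\asymp\ell(\frac12,q)\asymp q^{-1/\beta}$ for large $q$, with constants now depending on $\beta$. So $\Psi(Q)\asymp Q^{1-2/\beta}/\log^2Q$ if $\beta<2$, and $\Psi(Q)\asymp1/\log Q$ if $\beta=2$. By Theorem~\ref{ric}, as $s\downarrow0$,
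$$
\log K(s)\asymp\big(s\log^2s\big)^{-\beta/(2-\beta)}\quad\text{if }\beta<2,\qquad\log\log K(s)\asymp\frac1s\quad\text{if }\beta=2.
$$
The same estimates hold for $|P_{T-s}|_{\mathcal L(H)}$ in place of $K(s)$.
\end{example}

\begin{example}[A finite positive minimal time]
Fix $a>0$ and a smooth $\psi$ with $1_{[-1/2,1/2]}\le\psi\le1_{[-1,1]}$. Put $y_n=\frac12+2^{-n}$ and define $b\ge0$ by
$$
b(y)^2=\exp\Big(-\frac1{|y-\frac12|}-a\sum_{n\ge3}n^216^n\psi\big(4^n(y-y_n)\big)\Big).
$$
Each derivative of the exponent grows at most like a power of $1/|y-\frac12|$. Thus $b$ is smooth, and it vanishes only at $\frac12$. We claim that $w(b)\asymp a$, so that $T_*\asymp a$.

If $|z-y_n|\le4^{-n}/2$, then $\log(1/d(y_n,z))\ge an^216^n$. Taking $y=y_n$ in~\eqref{w}, with $n$ large, gives $w(b)\ge ca$.

For the converse, let $I_n=[y_n-4^{-n},y_n+4^{-n}]$. The concentric triples $3I_n$ are disjoint. Let $S$ be the segment between $y$ and $z$, of length $s$. Suppose that $S$ lies in no $3I_n$. Whenever it meets $I_n$, it then contains a component of $3I_n\setminus I_n$. So at least half of $S$ lies outside $\bigcup_nI_n$, and $d(y,z)\ge\frac s4e^{-8/s}$. If instead $S\subset3I_n$, then $s\le6\cdot4^{-n}$ and $d(y,z)\ge\frac s4\exp(-8/s-an^216^n)$. A given $y$ belongs to at most one $3I_n$. Hence the integral in~\eqref{w} is at most $Ca+o(1)$ as $r\downarrow0$, uniformly in $y$.
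\end{example}

\begin{example}[Dense open control sets]
Let $(h_n)_{n\ge1}$ be non-decreasing with $h_n\ge3n$. Let $b$ be the indicator function of the dense open set
$$
E=\bigcup_{n\ge1}\ \bigcup_{0\le k<2^n}\big(k2^{-n},\,k2^{-n}+e^{-h_n}\big).
$$
If $|y-z|\ge2^{1-n}$, the segment between $y$ and $z$ contains an interval of the $n$th generation, and $d(y,z)\ge e^{-h_n}$. On the other hand, the intervals of the $m$th generation are at distance at least $2^{-m}/6$ from $\frac13$. So, if $|z-\frac13|<2^{-n}/3$,
$$
d(\tfrac13,z)\le\sum_{m\ge n}2^me^{-h_m}\le e^{-h_n/2}.
$$
By Theorem~\ref{main}, $T_*=0$ if
$$
\sum_{n\ge1}\frac{h_n}{n^24^n}<\infty,
$$
and $T_*=\infty$ otherwise. The choice $h_n=n4^n$ gives a dense open set from which the Anderson model is null controllable in no time. The choice $h_n=3n+a$, with $a>0$, gives a set of measure at most $e^{-a}$ from which it is null controllable in every time. By Corollary~\ref{coloured}, this second set also works for the heat equation driven by one Brownian motion with any bounded predictable multiplicative coefficient.
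\end{example}

\end{document}
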